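# On the unpredictability of rational agents: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster and Young proved that two rational players who repeatedly play a slightly perturbed, completely mixed zero-sum game almost never both learn to predict, and almost never approach Nash equilibrium. This article gives a short proof of their theorem, for any number of actions and for unequal discount factors. A one-period inequality for the sum of the players' continuation values shows that exploitable play must be accompanied by forecast errors. Convexity shows that, for almost all payoffs, exploitable play is never more than a fixed number of steps away. Both conclusions follow by averaging. The argument also bounds the long-run error away from zero, uniformly over beliefs, and allows perturbations of the best possible order in the discount factor.

## Optimizing vs. Forecasting

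Equilibrium asks two things of a player: to forecast the opponent correctly, and to respond optimally to the forecast. When interests are nearly opposed, these demands can be met only if the players randomize. An optimizer randomizes only when indifferent, however, and forecasts that were not tailored to his payoffs are unlikely to keep him so. Can patient players find a way around this obstacle?

Foster and Young (1) showed that they cannot. Their proof has six lemmas, is written out for matching pennies, and gives separate arguments for prediction and for equilibrium. The proof below has three short lemmas, which cover the general game and serve for both conclusions.

**An Example.** For myopic players the obstacle is easy to see. There are countably many histories, and indifference at any one of them is a nontrivial linear condition on the payoffs. For almost all payoffs, therefore, nobody ever randomizes.

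This reasoning fails for patient players. Take slightly perturbed matching pennies, in which player 1 wins on a match, and let his discount factor satisfy $\delta_1+\delta_1^2=1$. He expects player 2 to toss a fair coin for three periods. After that he expects her to play H forever if he opened with HTT or THH, and to go on tossing otherwise. These two openings put the same discounted weight on each action, so both are optimal for *every* small perturbation. He may therefore choose between them with equal probability, and then play H forever.

Let player 2 be myopic, and let her expect T forever after HTT and H forever after THH. After the first opening she plays H, and only player 1 predicts correctly. After the second she plays T, and only she predicts correctly. Thus isolated ties cannot be ruled out, and the identity of the player who fails to predict can depend on the path.

The argument for myopic players is due to Jordan (2). Kalai and Lehrer (3) gave conditions on priors under which patient players do learn to predict, and Nachbar (4, 5) showed how hard it is to reconcile such conditions with optimization. The theorem of Foster and Young applies to all priors. For later discussion of the subject see refs. 6 and 7; I know of no proof of the theorem other than the original.

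I keep the plan of ref. 1, which is that accurate forecasts force a long stretch of randomization, while generic payoffs forbid one. Three devices also come from there: comparing two constant blocks of actions, exploiting the opponent once and then playing safe, and bounding the probability of a short continuation from below. Lemma 2 is an approximate form of the known fact that unequal discounting creates no equilibrium gains in an exactly zero-sum game; see Lehrer and Pauzner (8) and Carmona and Carvalho (9). None of these results is assumed below.

**The Model.** The model is that of ref. 1. Let $G^0$ be a two-person zero-sum game with finite action sets $X_1,X_2$ and payoffs $u_1^0=-u_2^0$ on $X=X_1\times X_2$. Each player has at least two actions. (Under the hypothesis of the theorem, this excludes only the $1\times1$ game.) Write $\Delta_i$ for the set of mixtures on $X_i$, and $\Delta=\Delta_1\times\Delta_2$.

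The actual payoffs are $u_i(x)=u_i^0(x)+\omega_i(x)$. The terms $\omega_i(x)$ are drawn once, independently, from a density $\nu$ on $[-\lambda/2,\lambda/2]$. The game is then repeated forever, with all actions observed.

A *state* $h$ is a finite history, and $hx$ is $h$ followed by the outcome $x$. A *$k$-step continuation* of $h$ is $h$ followed by $k\ge0$ outcomes. Player $i$ has a *forecast* $f_i(h)\in\Delta_{-i}$ and a *strategy* $g_i(h)\in\Delta_i$ at every state. The functions $f_i$ are arbitrary, except that they do not depend on the realized payoffs. The functions $g_i$ may depend on them.

A strategy for $i$ is *optimal at $h$* if it maximizes the expected sum of $i$'s payoffs from $h$ onward, discounted by $\delta_i\in[0,1)$, when the opponent is taken to follow $f_i$. Player $i$ is *rational* if $g_i$ is optimal at every state. Let $\mu$ be the distribution of play under $g=(g_1,g_2)$, and let $h^t$ be the state after $t$ periods.

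**Prediction and Equilibrium.** Let $Q^N$ consist of all pairs $g^*(h)$, where $h$ is a state and $g^*$ is a Nash equilibrium of the repeated game with the realized payoffs. In an equilibrium, each strategy is optimal against the other at every state reached with positive probability. This is automatic when $\delta_i>0$, and is what equilibrium means for a myopic player. Using Euclidean distance, put

$$e(h)=|f_1(h)-g_2(h)|+|f_2(h)-g_1(h)|,\qquad d(h)=\operatorname{dist}\big(g(h),Q^N\big).$$

In the terminology of ref. 1, player $i$ *learns to predict* on a path if the time average of $|f_i(h^t)-g_{-i}(h^t)|^2$ tends to zero. Play *comes close to Nash* if the time average of $d(h^t)^2$ tends to zero. By the Cauchy–Schwarz inequality, the average of $e(h^t)$ tends to zero if both players learn to predict, and the average of $d(h^t)$ tends to zero if play comes close to Nash.

**The Impossibility Theorem.** The last sentence of the following statement is the conclusion of Foster and Young.

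**Theorem.** *Suppose that every Nash equilibrium of $G^0$ has full support, and let $0<\delta<1$. There are constants $\varepsilon=\varepsilon(G^0)>0$ and $\gamma=\gamma(G^0,\delta)>0$ with the following property. Let $\delta_1,\delta_2\le\delta$ and $0<\lambda\le(1-\delta)\varepsilon/4$, and fix any forecasting functions. Then for $\nu$-almost all payoffs and all rational strategies, with $\mu$-probability one,*

$$\liminf_{n\to\infty}\frac1n\sum_{t<n}e(h^t)\ge\gamma
\qquad\text{and}\qquad
\liminf_{n\to\infty}\frac1n\sum_{t<n}d(h^t)\ge\gamma. \tag{1}$$

*In particular, on almost every path some player fails to learn to predict, and play does not come close to Nash.*

As in ref. 1, the permitted size of $\lambda$ depends on the discount factors. A standard trigger construction shows that the order $1-\delta$ cannot be improved. Take matching pennies with $\delta_1=\delta_2=\delta$, $\lambda\le1$ and $\nu$ uniform. Consider the realization in which each player gains $\lambda/2$ when the other plays H, and loses $\lambda/2$ otherwise. Let each expect the other to follow the cycle (H,H), (H,T), (H,H), (T,H) until someone departs from it, and to toss a fair coin thereafter.

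Conforming is worth $\lambda/(4(1-\delta))+O(1)$, and departing is worth $O(1)$. Once $\lambda/(1-\delta)$ exceeds an absolute constant, conforming is therefore strictly better at all four points of the cycle. It remains so for nearby payoffs, which have positive probability, and for these payoffs both players predict perfectly.

**Proof of the Theorem.** It may help to say first where the savings come from. The original proof compares subjective and true probabilities over blocks of periods, and then converts one player's discounting into the other's. Here continuation values are made nonnegative and are *not* multiplied by $1-\delta_i$. Both discount factors can then simply be raised to $\delta$, and a one-period comparison suffices. The resulting inequality holds at every state, so there is no need to locate a time after which forecasts are good. It also covers equilibrium, as the case of zero error.

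Apart from the minimax theorem, two textbook facts are used:

- A finite convex function on $\mathbb R^k$ is differentiable Lebesgue-almost everywhere (10).
- The averages of a uniformly bounded martingale difference sequence tend to zero almost surely (11).

Adding constants to the payoffs affects neither optimality nor equilibrium. We may thus assume that $G^0$ has value zero and that

$$u_i^0\le u_i\le u_i^0+\lambda .$$

For $q\in\Delta$, write $q(x)=q_1(x_1)q_2(x_2)$ and

$$r(q)=\max_{a\in X_1}u_1^0(a,q_2)+\max_{b\in X_2}u_2^0(q_1,b).$$

This is the players' total gain from switching to best replies in $G^0$, so it is nonnegative and vanishes only at equilibria. These have full support. Hence the continuous function $\max\{r(q),\min_x q(x)\}$ is positive on the compact set $\Delta$, and there is an $\varepsilon\in(0,1)$ such that

$$r(q)<\varepsilon\quad\Longrightarrow\quad q(x)\ge\varepsilon\ \text{ for all }x\in X. \tag{2}$$

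This is the $\varepsilon$ of the theorem. Call a state $h$ *exploitable* if $r(g(h))\ge\varepsilon$. Fix an integer $m$ with $\delta^m<1/2$.

**Lemma 1.** *For almost every $u_1$, if player 1 is rational, then every state has an exploitable continuation of fewer than $m$ steps.*

*Proof.* Fix $h$. The payoff that player 1 expects from a strategy $\sigma$, starting at $h$, is $\pi_\sigma\cdot u_1$, where $\pi_\sigma(x)$ is the expected discounted number of occurrences of $x$ under $\sigma$ and $f_1$. The vector $\pi_\sigma$ has total mass $1/(1-\delta_1)$ and does not depend on $u_1$.

The function $F_h(u)=\sup_\sigma\pi_\sigma\cdot u$ is finite and convex on $\mathbb R^X$. There are countably many states, so for almost every $u_1$ all the $F_h$ are differentiable at $u_1$. Fix such a $u_1$. If $\sigma$ is optimal at $h$, then $F_h(u)-\pi_\sigma\cdot u$ has a minimum at $u_1$, and so $\pi_\sigma=\nabla F_h(u_1)$. Thus *all strategies optimal at $h$ have the same vector $\pi$.*

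Suppose that no continuation of $h$ of fewer than $m$ steps is exploitable. By Eq. **2**, $g_1$ gives positive probability to every action at each of these finitely many states. Draw its actions at these states independently in advance, as in Kuhn (12). This writes the payoff of $g_1$ as an average, with positive weights, over all pure plans for the next $m$ periods, each followed by $g_1$. Because $g_1$ is optimal, so is every one of these strategies.

In particular, for each $a\in X_1$, it is optimal to play $a$ for $m$ periods and then follow $g_1$. Hence the outcomes with $x_1=a$ carry at least the fraction $1-\delta_1^m>1/2$ of the mass of $\pi$. This cannot hold for two different actions. ∎

For a bounded function $z$ on states, let $Pz(h)$ be the expectation of $z(hx)$ when $x$ is drawn from $g(h)$. The expected discounted total of $z$ is

$$\hat z=\sum_{k\ge0}\delta^kP^kz,\qquad\text{and it satisfies}\qquad \hat z=z+\delta P\hat z. \tag{3}$$

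Since $\lambda<1$, all discounted payoffs are bounded in absolute value by $B=(1+\max_x|u_1^0(x)|)/(1-\delta)$. Put $K=|X|B$. If one player's mixture moves a distance $s$, the expectation of any function on $X$ bounded by $B$ moves by at most $Ks$.

**Lemma 2.** *Let $f,g$ be any forecasts and strategies. If both strategies are optimal at $h$ and at every state reached from $h$ with positive probability, then*

$$r(g(h))\le\varepsilon/2+2K\hat e(h).$$

*Proof.* Let $V_i(h)$ be the supremum of $i$'s expected discounted payoff from $h$ against $f_i$, and let $V=V_1+V_2$. Player $i$ can use a maximin mixture of $G^0$ forever, so $V_i\ge0$ at every state. He can also play any action once and the maximin mixture thereafter, so $V_i(h)$ is at least his best-reply payoff in $G^0$ against $f_i(h)$. Replacing $f_i(h)$ by $g_{-i}(h)$ and adding over $i$ gives

$$r(g(h))\le V(h)+Ke(h). \tag{4}$$

On the other hand, optimality of $g_i$ and $V_i\ge0$ give

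$$V_i(h)\le E\big[u_i(x)+\delta_iV_i(hx)\big]\le E\big[u_i(x)+\delta V_i(hx)\big],$$

where $x_i$ and $x_{-i}$ are drawn independently from $g_i(h)$ and $f_i(h)$. Again replace $f_i(h)$ by $g_{-i}(h)$ and add. Since $u_1+u_2\le2\lambda$,

$$V(h)\le2\lambda+Ke(h)+\delta PV(h).$$

The same holds at every state reached from $h$, and $V$ is bounded. Iteration therefore yields $V(h)\le2\lambda/(1-\delta)+K\hat e(h)$. Substitute this in Eq. **4**, and use $e\le\hat e$ and $2\lambda/(1-\delta)\le\varepsilon/2$. ∎

**Lemma 3.** *Assume the conclusion of Lemma 1. If $z\ge0$ is bounded and $\hat z\ge c>0$ at every exploitable state, then $\mu$-almost surely*

$$\liminf_{n\to\infty}\frac1n\sum_{t<n}z(h^t)\ge(1-\delta)(\delta\varepsilon)^mc .$$

*Proof.* If $h$ is not exploitable, Eqs. **2** and **3** give $\hat z(h)\ge\delta\varepsilon\,\hat z(hx)$ for every $x$. Apply this along a shortest continuation from any given state to an exploitable one. It has fewer than $m$ steps, so $\hat z\ge(\delta\varepsilon)^mc$ everywhere. By Eq. **3**,

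$$z(h^t)=(1-\delta)P\hat z(h^t)+\big[\hat z(h^t)-\hat z(h^{t+1})\big]+\big[\hat z(h^{t+1})-P\hat z(h^t)\big].$$

The first term is at least $(1-\delta)(\delta\varepsilon)^mc$. The second telescopes and the third is a martingale difference. As $\hat z$ is bounded, the averages of both tend to zero almost surely. ∎

To finish, fix payoffs for which Lemma 1 holds, and let both players be rational. It suffices to show that $\hat e$ and $\hat d$ are at least $c=\varepsilon/(4K)$ at every exploitable state. For $\hat e$ this is immediate from Lemma 2.

For $\hat d$, apply Lemma 2 to any Nash equilibrium $g^*$ of the repeated game, with the correct forecasts $f_i^*=g^*_{-i}$. The error term vanishes, so $r(g^*(h))\le\varepsilon/2$ at every state that $g^*$ reaches with positive probability. By Eq. **2** and induction, it reaches every state. Thus $r\le\varepsilon/2$ on $Q^N$. Since $|r(q)-r(q')|\le2K|q-q'|$, every exploitable state $h$ has $\hat d(h)\ge d(h)\ge c$.

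Lemma 3, applied to $z=e$ and to $z=d$, now gives Eq. **1** with $\gamma=(1-\delta)(\delta\varepsilon)^mc$. ∎

---

1. Foster, D. P. & Young, H. P. (2001) *Proc. Natl. Acad. Sci. USA* **98,** 12848–12853.
2. Jordan, J. S. (1993) *Games Econ. Behav.* **5,** 368–386.
3. Kalai, E. & Lehrer, E. (1993) *Econometrica* **61,** 1019–1045.
4. Nachbar, J. H. (1997) *Econometrica* **65,** 275–309.
5. Nachbar, J. H. (2005) *Econometrica* **73,** 459–480.
6. Young, H. P. (2007) *Artif. Intell.* **171,** 429–433.
7. Wyeth, C., Hutter, M., Leike, J. & Taylor, J. (2025) arXiv:2508.16245.
8. Lehrer, E. & Pauzner, A. (1999) *Econometrica* **67,** 393–412.
9. Carmona, G. & Carvalho, L. (2016) *J. Math. Econ.* **63,** 131–138.
10. Rockafellar, R. T. (1970) *Convex Analysis* (Princeton Univ. Press, Princeton), Theorem 25.5.
11. Azuma, K. (1967) *Tôhoku Math. J.* **19,** 357–367.
12. Kuhn, H. W. (1953) in *Contributions to the Theory of Games*, eds. Kuhn, H. W. & Tucker, A. W. (Princeton Univ. Press, Princeton), Vol. 2, pp. 193–216.
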